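# Second-Order Unification Has Type Zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unification problem has type zero if it has no minimal complete set of unifiers. We show that syntactic second-order unification has type zero, as witnessed by the equation $X[Z]\stackrel{?}{=}Y[\mathsf a]$. We work in second-order abstract syntax, where the result extends to all regular pattern axioms, to the simply-typed $\lambda$-calculus with pairs, and to all confluent left-linear systems with an inert context, such as the untyped $\lambda$-calculus. We then consider second-order unification modulo single-sorted first-order theories, and prove that no consistent such theory is unitary or finitary. The type is zero if the theory has a nontrivial finite model and no Maltsev term, and also if it is consistent and defines a group. All nontrivial varieties of monoids, groups, rings, lattices, Boolean algebras and Heyting algebras have type zero at second order.

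## 1 Introduction

Second-order unification solves equations whose unknowns stand for terms with parameters. Take the following equation, where $\mathsf a$ is a constant and $Z$ has no parameters:

$$X[Z]\stackrel{?}{=}Y[\mathsf a].\tag{1}$$

One unifier is $[Z\mapsto G[\mathsf a],\ X[x]\mapsto F[x],\ Y[y]\mapsto F[G[y]]]$, with fresh metavariables $F$ and $G$. It is a proper instance of another:

$$[Z\mapsto G[\mathsf a,\mathsf a],\quad X[x]\mapsto F[x,x],\quad Y[y]\mapsto F[G[y,\mathsf a],G[\mathsf a,y]]].$$

A unification procedure should ideally return a *minimal complete set*, in which every unifier has a generalisation and no member is redundant. The existence and size of such sets determine the *unification type* of a theory [3].

Kudasov [14] introduced $E$-unification for the second-order abstract syntax of Fiore and Hur [8]. He defines minimal complete sets, states that they are unique, and observes that his procedure can return redundant unifiers. He also asks which well-behaved cases of first-order $E$-unification, such as monoidal theories, carry over to second order.

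In this paper, we show that the redundancy is unavoidable. Equation (1) has no minimal complete set, even without axioms. Moreover, no consistent single-sorted first-order theory gives every second-order problem a finite complete set.

### 1.1 Related Work

Huet [13] exhibited a third-order problem without a minimal complete set. We know of no earlier determination of the type of syntactic unification at second order. Vukmirović, Bentkamp and Nummelin [21] use (1) as their opening example and note that it has infinitely many incomparable unifiers, which does not decide whether a minimal complete set exists. Cerna and Buran [5] prove type zero for the dual problem of higher-order anti-unification.

Some fragments behave better. Patterns have most general unifiers [16]. For deterministic higher-order patterns, Niederhauser and Middeldorp [17] show that minimal complete sets can be infinite. The problem in Section 5 is a variant of their commutation example, but we analyse it modulo arbitrary first-order axioms.

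Fages and Huet [6] constructed a first-order theory of type zero. Distributive lattices are a natural example, due to Willard (see [9]). Modulo associativity and commutativity, Qian and Wang [20] found an infinite chain of ever more general unifiers for a pattern equation; see also [4]. We do not claim these individual cases as new. In contrast, first-order unification is unitary for Boolean algebras and abelian groups [3] and finitary for Heyting algebras [10]. We show that all three have type zero at second order.

The type can depend on the instantiation preorder [2]. We use the standard one, which compares substitutions on the unknowns of the problem.

### 1.2 Contribution

Our main contribution is to determine the type of second-order unification, both without axioms and modulo several large classes of theories. The paper is organised as follows:

- Section 2 fixes the definitions and gives a criterion for type zero.
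- Section 3 proves type zero for the empty theory, regular pattern axioms, the simply-typed $\lambda$-calculus with pairs, and confluent left-linear systems with an inert context (Theorem 4).
- Section 4 treats single-sorted first-order theories. If there is a nontrivial finite model, one fixed equation is unitary or has type zero according to whether a Maltsev term exists (Theorem 10). Every consistent theory that defines a group has type zero (Theorem 11).
- Section 5 proves that no consistent single-sorted first-order theory is unitary or finitary at second order (Theorem 13).
- Section 6 discusses the limits of these results.

## 2 Second-Order Abstract Syntax

We recall the setting of [8, 14].

### 2.1 Terms and Equational Logic

Terms are well-typed expressions built from variables, metavariable applications $M[t_1,\dots,t_k]$, and operator applications $\mathsf o(\bar x_1.t_1,\dots,\bar x_k.t_k)$. Capital letters in terms denote metavariables, and we write $M$ for $M[\,]$. Substitution for a variable is written $t[x:=u]$. A **metasubstitution** $[M[\bar z]\mapsto t,\dots]$ assigns a *body* $t$ to each listed metavariable and fixes the others.

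An **equational presentation** $E$ is a set of axioms $l\equiv r$ without free variables. A rewrite step $\to$ replaces an instance of $l$ inside a term by the corresponding instance of $r$. Provable equality $\equiv$ is the equivalence closure of $\to$. It is preserved by substitution for variables and for metavariables, even when the bodies mention additional variables [8].

### 2.2 Complete Sets of E-unifiers

A **problem** is a finite set of constraints $\forall\bar x.\ s\stackrel{?}{=}t$. Its metavariables are the *unknowns*. A **unifier** is a metasubstitution $\theta$ with $\theta s\equiv\theta t$ for every constraint. Its bodies have no free variables besides their parameters, and may contain auxiliary metavariables of any arity.

We write $\theta\preccurlyeq\sigma$ if, for some $\eta$ with bodies of the same kind, $\eta\circ\theta$ and $\sigma$ agree modulo $\equiv$ on the unknowns.

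**Definition 1.** A set of unifiers is **complete** if every unifier $\sigma$ satisfies $\theta\preccurlyeq\sigma$ for some member $\theta$. It is **minimal** if distinct members are incomparable. A solvable problem is **unitary**, **finitary** or **infinitary** if it has a minimal complete set with one, finitely many or infinitely many members, respectively. It has **type zero** if it has no minimal complete set. The type of $E$ is the worst type of its problems, in this order.

We use a variant of the usual sufficient conditions for type zero [1].

**Lemma 2.** *Suppose a problem has unifiers $\sigma_0,\sigma_1,\dots$ such that:*

- **(G)** *for every unifier $\theta\preccurlyeq\sigma_0$ and every $n\ge1$, some unifier $\theta'$ satisfies $\theta'\preccurlyeq\theta$ and $\theta'\preccurlyeq\sigma_n$;*
- **(B)** *no unifier $\theta$ satisfies $\theta\preccurlyeq\sigma_n$ for all $n\ge1$.*

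*Then every complete set contains an infinite chain of strictly more general unifiers, so the problem has type zero.*

*Proof.* A complete set contains some $\theta\preccurlyeq\sigma_0$. By (B), choose $n$ with $\theta\not\preccurlyeq\sigma_n$. Take $\theta'$ from (G) and a member $\theta''\preccurlyeq\theta'$ of the set. Then $\theta''\preccurlyeq\theta$, whereas $\theta\preccurlyeq\theta''$ would imply $\theta\preccurlyeq\sigma_n$. Repeat with $\theta''$. ∎

## 3 A Problem of Type Zero

Fix a type $\tau$ and a constant $\mathsf a:\tau$ that occurs in no axiom. Alternatively, read $\mathsf a$ as a universally quantified variable that is an extra parameter of every unknown, and disregard it when speaking of closed terms. All arguments in this section apply to both readings, so the signature need not contain a constant.

A *pattern* is a term in which the arguments of each metavariable are distinct bound variables.

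**Definition 3.** A presentation is **regular** if the two sides of each axiom are patterns with the same set of metavariables.

It is **left-linear** if each left-hand side is a pattern that has an operator at its root, repeats no metavariable, and contains all metavariables of the right-hand side. The *skeleton* of a redex consists of the positions of the left-hand side outside its metavariable applications.

A *context* is a metavariable-free term $c(z):\tau$ in one variable $z:\tau$. It is **inert** if $c(z)\not\equiv c(\mathsf a)$ and, for closed $r$, no reduct of $c(r)$ can occur at a non-root position of the skeleton of a redex.

The empty presentation is regular. So are associativity, commutativity, exchange of binders and scope extrusion, in any combination.

**Theorem 4.** *The problem $X[c(Z)]\stackrel{?}{=}Y[\mathsf a]$ has type zero in each of the following cases:*

1. *$E$ is regular and $c(z)=z$;*
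2. *$E$ is left-linear, $\to$ is confluent, and $c$ is inert;*
3. *$E$ is the $\beta\eta$-theory of the simply-typed $\lambda$-calculus, with or without surjective pairs, $\tau$ is a base type, and $c(z)=z$.*

*In particular, syntactic second-order unification has type zero.*

The idea is that any unifier below a suitable $\sigma_0$ can be given extra parameters. These provide new ways of abstracting $\mathsf a$ from the value of $Z$. A fixed unifier, however, can account for only boundedly many such abstractions.

### 3.1 Generalising a Unifier

For use in Section 4, we allow a possibly empty list $\bar b$ of further variables:

$$\forall\bar b.\quad X[c(Z[\bar b])]\stackrel{?}{=}Y[\mathsf a,\bar b].\tag{2}$$

For $n\ge1$, let $\bar a$ consist of $n$ copies of $\mathsf a$, and let $\bar a_i$ be $\bar a$ with $y$ in position $i$. Put $u=G[\bar b,\bar a]$ and $u_i=G[\bar b,\bar a_i]$. The following are unifiers of (2):

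$$\begin{aligned}
\sigma_0&=[Z[\bar b]\mapsto N[\bar b],\ X[x]\mapsto x,\ Y[y,\bar b]\mapsto c(N[\bar b])],\\
\sigma_n&=[Z[\bar b]\mapsto u,\ X[x]\mapsto F[x,\dots,x],\ Y[y,\bar b]\mapsto F[c(u_1),\dots,c(u_n)]].
\end{aligned}$$

For a unifier $\theta$ of (2), we always write $r,s,t$ for the bodies of $Z,X,Y$. Thus $s[x:=c(r)]\equiv t[y:=\mathsf a]$.

**Lemma 5.** *These unifiers satisfy (G), for every $E$ and every context $c$.*

*Proof.* Let $\eta$ witness $\theta\preccurlyeq\sigma_0$. For each metavariable $H$ in $r,s,t$, take a fresh $H'$ with $n$ more parameters of type $\tau$. For an $n$-tuple $\bar d$, let $w^{\bar d}$ be the result of applying the metasubstitution $H[\bar v]\mapsto H'[\bar v,\bar d]$, for all these $H$, to $w$. With $J$ fresh, define $\theta'$ by

$$Z[\bar b]\mapsto r^{\bar a},\qquad X[x]\mapsto J[s^{\bar a},x,\dots,x],\qquad Y[y,\bar b]\mapsto J[t^{\bar a},c(r^{\bar a_1}),\dots,c(r^{\bar a_n})].$$

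This is a unifier. The first arguments of $J$ on the two sides are equal modulo $E$ because $\theta$ is a unifier, and all other arguments become $c(r^{\bar a})$.

Sending $J$ to its first parameter and $H'[\bar v,\bar z]$ to $H[\bar v]$ shows $\theta'\preccurlyeq\theta$.

Now send $J[w,\bar x]$ to $F[\bar x]$. Send $H'[\bar v,\bar z]$ to the body $\eta H[\bar v]$, with each application $N[\bar w]$ replaced by $G[\bar w,\bar z]$. This maps $r^{\bar d}$ to $\eta r$ with each $N[\bar w]$ replaced by $G[\bar w,\bar d]$. Since $\eta r\equiv N[\bar b]$, the result equals $G[\bar b,\bar d]$ modulo $E$. Hence $\theta'\preccurlyeq\sigma_n$. ∎

### 3.2 Bounding the Instances of a Unifier

In this subsection $\bar b$ is empty.

**Lemma 6.** *Condition (B) holds in case 1 of Theorem 4.*

*Proof.* Let $\ell$ be a free variable or $\mathsf a$. For each occurrence of $\ell$ in a term $w$, follow the path to it from the root. Record the letter $H_i$ whenever the path enters argument $i$ of a metavariable $H$, and record nothing for operators. Let $L_\ell(w)$ be the finite set of words obtained.

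This set is invariant under $\equiv$. Indeed, for an instance of either side of a regular axiom, it is the union of the sets $L_\ell$ of the substituted bodies.

For a metasubstitution $\eta$, put $\hat\eta(H_i)=L_{z_i}(\eta H[\bar z])$. Extend $\hat\eta$ to words by concatenation and to sets by union. Induction on $w$ gives

$$\hat\eta(L_\ell(w))\subseteq L_\ell(\eta w),$$

with equality when $\ell$ is a variable.

Let $\theta$ be a unifier. Comparing the sets $L_{\mathsf a}$ of the two sides gives

$$L_y(t)\subseteq L_{\mathsf a}(s)\cup L_x(s)\,L_{\mathsf a}(r).$$

If $\eta$ witnesses $\theta\preccurlyeq\sigma_n$, then

$$\begin{aligned}
\hat\eta(L_{\mathsf a}(s))&=\varnothing, &\hat\eta(L_x(s))&=\{F_1,\dots,F_n\},\\
\hat\eta(L_{\mathsf a}(r))&\subseteq\{G_1,\dots,G_n\}, &\hat\eta(L_y(t))&=\{F_1G_1,\dots,F_nG_n\}.
\end{aligned}$$

So the image of each word of $L_y(t)$ is the product of a set of letters $F_i$ and a set of letters $G_j$. Such a product, if contained in $\{F_1G_1,\dots,F_nG_n\}$, has at most one element. Therefore $n\le|L_y(t)|$. ∎

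**Lemma 7.** *Condition (B) holds in cases 2 and 3 of Theorem 4.*

*Proof.* Consider case 2. Left-linear matching does not distinguish free variables from one another or from $\mathsf a$. This gives the following fact.

> $(*)$ If $\rho$ replaces free variables by free variables or by $\mathsf a$, and $w\rho\to^*w'$, then $w\to^*w''$ for some $w''$ with $w''\rho=w'$.

Let $\theta$ be a unifier, and let $w$ be a common reduct of $s[x:=c(r)]$ and $t[y:=\mathsf a]$. We claim that

$$w=s'[x_1:=r_1,\dots,x_k:=r_k],$$

where each $x_j$ occurs once in $s'$, each $r_j$ is a reduct of $c(r)$, and $s\to^*s'[\bar x:=x]$. This follows by induction on the reduction. A step either takes place inside some $r_j$, or, by inertness, its skeleton lies entirely in $s'$. In the latter case it is a step of $s'$, since the $r_j$ are closed and the rule is left-linear. We then rename the copies of the $x_j$ apart.

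By $(*)$, the term $t$ reduces to $w$ with some occurrences of $\mathsf a$ changed to $y$. Hence $t\equiv s''[\bar x:=\bar r']$, where $s''[y:=\mathsf a]=s'$ and each $r'_j$ has at most $y$ free. The number $k$ has been fixed independently of $n$.

Suppose $\eta$ witnesses $\theta\preccurlyeq\sigma_n$. Then $(\eta s'')[y:=\mathsf a,\bar x:=x]\equiv F[x,\dots,x]$, and the right-hand side is a normal form. Confluence and $(*)$ give $\eta s''\equiv F[x_{j_1},\dots,x_{j_n}]$ for some indices $j_i\le k$. Consequently,

$$F[\eta r'_{j_1},\dots,\eta r'_{j_n}]\equiv\eta t\equiv F[c(u_1),\dots,c(u_n)].$$

Suppose $n>k$, so that $j_i=j_{i'}$ for some $i\ne i'$. No rewrite step applies at the root of a metavariable application, so confluence shows that corresponding arguments are equal modulo $E$. Thus $c(u_i)\equiv c(u_{i'})$. Sending $G$ to its $i$th parameter gives $c(y)\equiv c(\mathsf a)$, a contradiction. Therefore $n\le k$.

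In case 3, regard metavariables as fully applied constants. Two terms are equal exactly when their long $\beta\eta$-normal forms coincide [12]. Normalisation commutes with substitution for variables of base type. So the same argument applies, with $w$ the common long normal form, $s'$ obtained from that of $s$, and every $r_j$ equal to that of $r$. ∎

*Proof of Theorem 4.* Combine Lemmas 2, 5, 6 and 7. ∎

### 3.3 Example: untyped λ-calculus

**Example 8.** The rules $\beta$ and $\eta$ are left-linear and confluent, also in the presence of metavariables [19]. Take $c(z)=\mathsf{app}(\mathsf a,z)$. For closed $r$, every reduct of $c(r)$ is a closed application. The non-root skeleton positions of these rules require an abstraction, a bound variable $x$, or a term $\mathsf{app}(w,x)$. So $c$ is inert, and unification modulo $\beta$ or $\beta\eta$ has type zero.

Likewise, in any confluent left-linear system, a unary operator on $\tau$ that occurs in no axiom gives an inert context.

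## 4 First-Order Presentations

Call $E$ **first-order** if there is a single type, no operator binds variables, and the metavariables in the axioms have no parameters. The axioms are then ordinary identities, while problems and unifiers still use metavariables with parameters.

A *model* is an algebra satisfying these identities. It is *nontrivial* if it has at least two elements, and $E$ is *consistent* if it has a nontrivial model. We have $s\equiv t$ exactly when the equation holds in all models, with the metavariables interpreted as arbitrary functions.

Terms modulo $\equiv$ form a model $\mathbf T$. For a tuple $\bar w$ in $\mathbf T$, let $\langle\bar w\rangle$ be its closure under all operators and all metavariables.

### 4.1 Calls

A **call** is a metavariable together with a tuple of arguments in $\mathbf T$. Each occurrence $H[\bar w]$ in a term determines a call. The next lemma lets us treat different calls independently. Its two parts are forms of self-labelling [15] and of variable abstraction [3].

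**Lemma 9.** *Let $E$ be first-order and $s\equiv t$.*

1. *Let $\lambda$ assign to each call a metavariable of the same arity. Let $w^\lambda$ be $w$ with each metavariable occurrence renamed according to its call in $w$. Then $s^\lambda\equiv t^\lambda$.*
2. *Let a **valuation** $v$ assign an element of a model $A$ to each variable and each call. Extend it to terms by $v(\mathsf o(\bar w))=\mathsf o^A(v(\bar w))$. Then $v(s)=v(t)$.*

*Proof.* For part 1, use the model $\mathbf T\times\mathbf T$. Interpret a variable $x$ as $(x,x)$, and let $H$ send the tuple of pairs $(w_i,w_i')$ to $(H[\bar w],\lambda(H,\bar w)[\bar w'])$. Every term $w$ then has value $(w,w^\lambda)$.

For part 2, use $\mathbf T\times A$ in the same way, with second components $v(x)$ and $v(H,\bar w)$. ∎

### 4.2 Maltsev Terms

A **Maltsev term** is a metavariable-free term $p$ with $p(x,y,y)\equiv x\equiv p(y,y,x)$.

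**Theorem 10.** *Let $E$ be first-order with a nontrivial finite model. The problem*

$$\forall a,b.\quad X[a,Z[a,b]]\stackrel{?}{=}Y[a,a,b]$$

*is unitary if $E$ has a Maltsev term, and has type zero otherwise.*

The point of $b$ is that $X$ does not receive it. A call without access to $b$ cannot construct the terms $u_i$, and its arguments cannot carry all of them. Separating such calls from the others will produce a Maltsev term.

*Proof.* Given a Maltsev term $p$, let $\mu$ fix $X$ and $Z$ and send

$$Y[a,y,b]\mapsto p(Y[a,y,b],\ Y[a,a,b],\ X[a,Z[a,b]]).$$

The two Maltsev identities show that $\mu$ is a unifier and that $\sigma\circ\mu$ agrees with $\sigma$ for every unifier $\sigma$. So $\mu$ is most general.

For the other assertion, observe that the problem is (2) with $c(z)=z$, $\bar b=b$, and $\mathsf a$ read as the variable $a$. Lemma 5 gives (G). Let $\theta$ be a unifier, and let $k$ bound the arities of the metavariables in its bodies $r,s,t$. Suppose $\eta$ witnesses $\theta\preccurlyeq\sigma_n$ with $n>k$. It suffices to construct a Maltsev term, for then (B) holds whenever there is none.

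**Step 1: blind calls.** Recall that $u=G[b,a,\dots,a]$. We have $b\notin\langle a,u\rangle$. Otherwise, sending $G$ to its last parameter would make $b$ equal to a term without $b$, contradicting consistency.

Say that a call $(H,\bar w)$ of a metavariable from $r,s,t$ is *blind* if $(\eta w_j)[y:=a]\in\langle a,u\rangle$ for all $j$. In that case $b\notin\langle\eta\bar w\rangle$. We claim that, for a blind call,

$$\{u_1,\dots,u_n\}\not\subseteq\langle\eta\bar w\rangle.\tag{3}$$

Let $A$ be a nontrivial finite model. The calls at the roots of $u_1,\dots,u_n$ are distinct. For $\gamma\in A^n$, let $v_\gamma$ give them the values $\gamma_1,\dots,\gamma_n$, and give one fixed value to all other calls and variables.

Suppose $u_i\equiv h_i(\eta\bar w)$ for all $i$. A metavariable occurrence belonging to $h_i$ has its arguments in $\langle\eta\bar w\rangle$. None of them is $b$, so its value does not depend on $\gamma$. Hence $v_\gamma(\eta\bar w)$ determines every $\gamma_i$. This gives an injection $A^n\to A^{|\bar w|}$ with $|\bar w|\le k<n$, which is impossible. This proves (3).

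**Step 2: marking.** Let $w^\circ$ be $w$ with $H$ renamed to a fresh copy $H^\circ$ at every blind call. Blindness is unaffected by substituting $a$ for $y$. In $s[x:=r]$, all metavariable occurrences belonging to $s$ are blind, since $\eta r\equiv u$. Lemma 9 therefore gives

$$t^\circ[y:=a]\equiv s^\bullet[x:=r^\circ],$$

where $s^\bullet$ is $s$ with every metavariable marked.

Extend $\eta$ by giving $H^\circ$ the body of $H$, with $F$ renamed to a fresh $F^\circ$. Put $d=\eta(t^\circ)$. This term has three properties:

- Renaming $F^\circ$ back to $F$ turns $d$ into $\eta t\equiv F[u_1,\dots,u_n]$.
- No occurrence of $F^\circ$ becomes the call $(F,u_1,\dots,u_n)$ under this renaming. Its arguments end up in $\langle\eta\bar w\rangle$ for some blind call $(H,\bar w)$, so (3) applies.
- $d[y:=a]\equiv F^\circ[\eta r^\circ,\dots,\eta r^\circ]$, because $\eta s^\bullet\equiv F^\circ[x,\dots,x]$.

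**Step 3: the term.** Obtain $p(z_1,z_2,z_3)$ from $d$ by replacing each maximal subterm that is a variable or a metavariable application with:

- $z_3$, if it is an application of $F$ whose call after the renaming is $(F,u_1,\dots,u_n)$;
- $z_2$, if it is any other application of $F$;
- $z_1$, in all remaining cases, including applications of $F^\circ$.

Consider the valuation in $\mathbf T$ that gives $z_3$ to the call $(F,u_1,\dots,u_n)$ and $z_1$ to everything else. By the first two properties, its value on $\eta t$ is both $p(z_1,z_1,z_3)$ and $z_3$.

Next consider the valuation that gives $z_3$ to all calls of $F$ and $z_1$ to everything else. Its value on $d[y:=a]$ is $p(z_1,z_3,z_3)$, and by the third property it is also $z_1$. So $p$ is a Maltsev term. ∎

### 4.3 Groups

The best-known Maltsev term is $x\cdot y^{-1}\cdot z$ in a group. Here a different problem has type zero. We say that $E$ **defines a group** if some metavariable-free terms $e$, $x\cdot y$ and $x^{-1}$ satisfy the group axioms modulo $E$. Arbitrary further operators and axioms are allowed.

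**Theorem 11.** *Let $E$ be a consistent first-order presentation that defines a group. Then the following problem has type zero:*

$$\forall x_1,x_2.\quad Y_i[X_1[x_1,x_2],X_2[x_1,x_2]]\stackrel{?}{=}x_i\qquad(i=1,2).$$

The problem asks for a map on pairs together with a left inverse. We build solutions from Feistel rounds [7] and show that a unifier with $q$ calls covers at most $q$ rounds.

*Proof.* Take unary metavariables $K_1,K_2,\dots$ and define

$$R_j(x_1,x_2)=\begin{cases}(x_1\cdot K_j[x_2],\ x_2)&j\text{ odd},\\(x_1,\ x_2\cdot K_j[x_1])&j\text{ even}.\end{cases}$$

Each $R_j$ has a two-sided inverse given by terms. Let $\sigma_n$ send $(X_1,X_2)$ to $\Phi_n=R_n\circ\dots\circ R_1$ and $(Y_1,Y_2)$ to $\Phi_n^{-1}$, where $\Phi_0$ is the identity. The components of $\Phi_n(x_1,x_2)$ are $g_n$ and $g_{n+1}$, in some order, where

$$g_0=x_1,\qquad g_1=x_2,\qquad g_{j+1}=g_{j-1}\cdot K_j[g_j].$$

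Write a unifier $\theta$ as a pair of maps $(\bar s,\bar t)$ with $\bar t\circ\bar s\equiv\mathrm{id}$. We may assume that no $K_j$ occurs in it. Then $(\Phi_n\circ\bar s,\ \bar t\circ\Phi_n^{-1})$ is a unifier. Sending all $K_j$ to $e$ gives back $\theta$. If $\theta\preccurlyeq\sigma_0$, then instantiating $\bar s$ and $\bar t$ to the identity gives $\sigma_n$. This proves (G).

For (B), let $q$ be the number of distinct calls in $\bar s$, and suppose $\eta\bar s\equiv\Phi_n$. We show $n\le q$.

**Step 1: one call per metavariable.** Apply Lemma 9 to $\bar t[\bar x:=\bar s]\equiv\bar x$, giving different names to different calls. The relabelled $\bar s$ still has a left inverse given by terms, and has the original $\bar s$ as an instance.

List its metavariables as $H_1,\dots,H_q$, by first occurrence in post-order. We may thus assume that all occurrences of $H_j$ in $\bar s$ have arguments equal, modulo $E$, to one tuple $\bar w_j$ that involves only $H_1,\dots,H_{j-1}$. Equality of the relabelled arguments follows from Lemma 9 again.

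**Step 2: a call that determines the input is irrelevant.** Suppose $x_1,x_2\in\langle\eta\bar w_j\rangle$. We show that changing the body $\eta H_j$ to $e$ preserves $\eta\bar s\equiv\Phi_n$.

Interpret each $H_i$ in $\mathbf T$ as the function defined by $\eta H_i$. Then $\bar s$ defines a bijection $S$ of $\mathbf T^2$, and $\bar w_j$ defines an injective map $W$ on $\mathbf T^2$. Change the interpretation of $H_j$ at the single point $W(x_1,x_2)$ to $e$, and let $S'$ be the map now defined by $\bar s$.

On input $\alpha$, the function $H_j$ is used only at $W(\alpha)$. So $S'$ agrees with $S$ except possibly at $(x_1,x_2)$. But $S'$ is injective, because $\bar s$ has a left inverse under every interpretation. As $S$ is surjective, this forces $S'(x_1,x_2)=S(x_1,x_2)$. The left-hand side is exactly the instance of $\bar s$ under the changed $\eta$.

Make this change, whenever it applies, for $j=1,\dots,q$ in turn. Later changes do not affect $\eta\bar w_j$. We may therefore assume, for every $j$, that either $\eta H_j$ has body $e$ or $\{x_1,x_2\}\not\subseteq\langle\eta\bar w_j\rangle$.

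**Step 3: any other call gains at most one round.** Let $D_m\subseteq\mathbf T$ be the least set that contains $x_1,x_2$ and is closed under operators and under all calls except $(K_j,g_j)$ for $j>m$.

We have $g_j\notin D_m$ for $j\ge m+2$. To see this, take two valuations in a nontrivial model that differ only on the call $(K_{j-1},g_{j-1})$. They agree on $D_m$ and on $g_{j-2}$. By cancellation in the group, they differ on $g_j$.

Suppose $\bar w$ lies in $D_m$ but $\langle\bar w\rangle\not\subseteq D_{m+1}$. For $l=m$ and for $l=m+1$, the set $\langle\bar w\rangle\cap D_l$ contains $\bar w$ and is a proper subset of $\langle\bar w\rangle$. It must fail to be closed under an excluded call. So it contains some $g_j$ with $j>l$, and the previous paragraph forces $j=l+1$. Thus $g_{m+1},g_{m+2}\in\langle\bar w\rangle$. Running the recurrence backwards gives $x_1,x_2\in\langle\bar w\rangle$.

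Together with Step 2, this shows by induction on $j$ that $\eta\bar w_j$ lies in $D_{j-1}$ and $\eta(H_j[\bar w_j])\in D_j$. Hence both components of $\eta\bar s$ lie in $D_q$. One of them is $g_{n+1}$, so $n\le q$. Lemma 2 completes the proof. ∎

### 4.4 Example: classical theories

A *monoidal* theory [18] consists of a commutative monoid $(+,0)$ and unary operators that are endomorphisms of it, possibly with further axioms.

**Corollary 12.** *Second-order unification has type zero modulo:*

1. *every first-order theory with a model on $\{0<1\}$ whose operations are monotone, including semirings and all nontrivial varieties of lattices;*
2. *every nontrivial variety of groups, rings, modules or Boolean algebras, with or without further operators;*
3. *every nontrivial variety of monoids;*
4. *every monoidal theory with a nontrivial finite model.*

*Proof.* For item 1, a Maltsev term would give $1=p(1,0,0)\le p(1,1,0)=0$, so Theorem 10 applies. Item 2 follows from Theorem 11, using symmetric difference for Boolean algebras.

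For item 3, if the two sides of every identity have the same variables, then $(\{0,1\},\vee,0)$ is a model and item 1 applies. Otherwise, substituting the unit for all but one variable gives $x^m\equiv e$ for some $m\ge1$, so the theory defines a group.

For item 4, Theorem 10 applies unless there is a Maltsev term $p$. In that case additivity gives $0\equiv p(x,x,0)\equiv x+p(0,x,0)$, so the theory defines a group. ∎

## 5 No First-Order Presentation Is Finitary

The last theorem needs no assumption on the first-order theory beyond consistency.

**Theorem 13.** *Let $E$ be a consistent first-order presentation. The problem*

$$\forall x.\quad U[V[x]]\stackrel{?}{=}V[U[x]]$$

*has no finite complete set of unifiers. More precisely, let $\sigma_n=[U[x]\mapsto F[x],\ V[x]\mapsto F^n[x]]$. If the bodies of a unifier $\theta$ contain $q$ metavariable occurrences and $\theta\preccurlyeq\sigma_n$, then $n\le q$.*

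We view $U$ and $V$ as steps of lengths $1$ and $n$ along the integers, each transforming an attached value. Commutation makes the total transformation independent of the order of the steps. If $n>q$, a change to one call can be bypassed by reordering them. Yet finitely many such changes will turn the identity into a constant map.

*Proof.* Let $s,t$ be the bodies of $U,V$ under $\theta$, let $\eta$ witness $\theta\preccurlyeq\sigma_n$, and suppose $n>q$. Rename so that the metavariables of $s,t$ differ from $F$ and from those in the bodies of $\eta$.

**Step 1: a model with a shift.** Let $B$ be the free model of $E$ on generators $c$ and $p_i$ for $i\in\mathbb Z$. Let $C$ be the subalgebra generated by $c$. By consistency, the $p_i$ are distinct and lie outside $C$. Let $\rho$ be the automorphism that fixes $c$ and sends $p_i$ to $p_{i+1}$.

If $\rho^db=b$ with $d\ne0$, then $b\in C$. Indeed, iterating $\rho^d$ expresses $b$ using $c$ and either of two disjoint finite sets of generators $p_i$. The endomorphism that sends the first set to $c$ and fixes the other generators both fixes $b$ and maps it into $C$.

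Interpret $F$ as $\rho$, and all other metavariables in the bodies of $\eta$ as the constant function $c$. Each body $\eta H$ then defines a function $H^B$ that commutes with $\rho$ and preserves $C$. With these functions, $s$ defines $\rho$ and $t$ defines $\rho^n$.

For an occurrence of $H$ in $s$ or $t$, its *key at $i$* is the pair $(H,\bar b)$, where $\bar b$ is the value of its arguments for $x=p_i$. The key at $i$ is the image under $\rho^i$ of the key at $0$. Call a key *stationary* if $\bar b$ lies in $C$. An occurrence has a given non-stationary key at no more than one index. So a non-stationary key is used at no more than $q$ indices.

**Step 2: tables.** Let $A$ be a nontrivial model and fix $\alpha_0\in A$. A *table* $\varphi$ assigns a function $\varphi_{H,\bar b}:A^{|\bar b|}\to A$ to each pair $(H,\bar b)$. It interprets $H$ on $B\times A$ by

$$(\bar b,\bar\alpha)\mapsto(H^B(\bar b),\ \varphi_{H,\bar b}(\bar\alpha)).$$

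Since $\theta$ is a unifier, $s$ and $t$ define commuting maps for every table. They have the form

$$s(p_i,\alpha)=(p_{i+1},s_i(\alpha)),\qquad t(p_i,\alpha)=(p_{i+n},t_i(\alpha)),$$

where $s_i$ and $t_i$ depend only on the table entries for keys at $i$.

**Step 3: two particular tables.** Consider two interpretations of $F$ on $B\times A$. The first is $f(b,\alpha)=(\rho b,\alpha)$. The second, $f'$, differs only in that $f'(p_0,\alpha)=(p_1,\alpha_0)$. Interpret the other metavariables in the bodies of $\eta$ as the constant $(c,\alpha_0)$. The bodies $\eta H$ then define tables $\varphi$ and $\varphi'$. Under these tables, $(s,t)$ is $(f,f^n)$ and $(f',f'^n)$, respectively.

The entries for $(H,\bar b)$ can differ only if evaluating $\eta H$ on $\bar b$ in $B$ applies $F$ to $p_0$. This never happens for a stationary key. For a fixed occurrence of $H$, the arguments given to $F$ at index $i$ are the images under $\rho^i$ of a fixed finite set. They include $p_0$ for only finitely many $i$.

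Thus $\varphi$ and $\varphi'$ differ on finitely many keys, all non-stationary. Starting from $\varphi$, change these entries one at a time. The final table gives the same maps $s_i,t_i$ as $\varphi'$. Each change affects at most $q$ indices $i$, and all affected indices lie in some interval $[-m,m]$.

**Step 4: bypassing a change.** Put $i_0=-m-n$ and choose $l$ with $i_0+ln>m$. For any table, let $h(\alpha)$ be the second component of $s^{n-1}t^l(p_{i_0},\alpha)$.

Consider one change. Since $n>q$, some $j\in\{0,\dots,n-1\}$ has the property that no index affected by this change is congruent to $i_0+j$ modulo $n$. By commutation, we can compute $h$ by applying $s$ a total of $j$ times, then $t$ a total of $l$ times, then $s$ the remaining $n-1-j$ times.

The first group of steps uses indices below $-m$, the second uses the chosen residue class, and the third uses indices above $m$. So the change leaves $h$ unchanged.

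However, $h$ is the identity for $\varphi$ and the constant map $\alpha_0$ for $\varphi'$. This contradicts $|A|\ge2$. Hence $n\le q$, and no finite set of unifiers covers all $\sigma_n$. ∎

If any two unifiers of this problem have a common generalisation that is a unifier, Lemma 2 strengthens the conclusion to type zero. The following application uses a switching construction in the style of filtering unification [11].

**Corollary 14.** *Second-order unification has type zero modulo every nontrivial variety of Heyting algebras.*

*Proof.* For a closed term $d$, write $w\sim_dw'$ if $d\wedge w\equiv d\wedge w'$. This relation respects the Heyting operations, and $d\to w$ depends only on the class of $w$. Let $w^{d}$ result from applying $H[z_1,\dots,z_k]\mapsto H[d\wedge z_1,\dots,d\wedge z_k]$ to all metavariables of $w$. The function defined by $w^d$ respects $\sim_d$.

Let $(s_1,t_1)$ and $(s_2,t_2)$ be unifiers of the problem in Theorem 13, and let $N$ be a fresh metavariable without parameters. Put

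$$s=(N\to s_1^{N})\wedge(\neg N\to s_2^{\neg N}),$$

and define $t$ likewise. Then $t\sim_Nt_1^N$ and $t\sim_{\neg N}t_2^{\neg N}$, so

$$s[x:=t]\equiv(N\to(s_1[x:=t_1])^N)\wedge(\neg N\to(s_2[x:=t_2])^{\neg N}).$$

The same computation for $t[x:=s]$ shows that $(s,t)$ is a unifier. Setting $N$ to $\top$ or $\bot$ recovers the two given unifiers. This gives (G), and Theorem 13 gives (B). ∎

## 6 Discussion

In every case where we prove type zero, Lemma 2 shows that a complete procedure must output an infinite chain of strictly more general unifiers. No ordering of its rules and no subsumption test can make its output both complete and minimal. Equation (1) shows that this happens even when each unknown occurs once and has at most one parameter. The problems in Sections 4 and 5 contain no operators at all.

The first-order assumption in Theorems 11 and 13 cannot be dropped. Add Boole's expansion to the axioms of Boolean algebras:

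$$M[N]\equiv(N\wedge M[\top])\vee(\neg N\wedge M[\bot]).$$

The two-element algebra satisfies this axiom for every function $M$. Modulo the axiom, a body is determined by its values on tuples of truth values, and these values can be chosen independently. Universal variables can likewise be replaced by all their truth values. Second-order unification thus becomes first-order Boolean unification, which is unitary. The new axiom restricts the functions that metavariables can denote, so the product constructions of Sections 4 and 5 are no longer available.

We have not proved that every consistent first-order theory has type zero. Theorem 13 leaves open that some such theory is infinitary. By Theorems 10 and 11, it could not define a group, and it would either have a Maltsev term or have no nontrivial finite model.

## 7 Conclusion and Future Work

Minimal complete sets of unifiers can fail to exist already at second order and without axioms. They also fail modulo the typed and untyped $\lambda$-calculus and modulo the classical algebraic theories of Corollaries 12 and 14. At second order, no consistent single-sorted first-order theory is unitary or finitary.

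Two questions remain. The first is whether any first-order theory is infinitary at second order. The second is to characterise the second-order presentations that, like Boole's expansion, restore finite complete sets.
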